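\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cl}{C_{\mathrm{lin}}}
\newcommand{\Ct}{C_{\mathrm{tr}}}

\begin{document}

\title{Limits of Pattern Recognition with Linear Encoding\\ for Memoryless Discrete Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity of recognition systems that compress both patterns and measurements with binary matrices, for every i.i.d.\ binary pattern distribution and every memoryless binary channel. Truncation followed by lossless linear compression is optimal at all rates. We also study the largest factor by which linear encoding over $GF(r)$ can outperform this design in a memoryless environment. This factor exceeds one for every $r\ge3$. It is finite and equal to $r^{2+o(1)}$ for prime $r$, and it is infinite for all other $r$. The converses follow from a data processing inequality for linear maps of independent symbols.
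\end{abstract}

\section{Introduction}
A recognition system with limited storage and limited sensor bandwidth must match a compressed measurement against compressed patterns. Westover and O'Sullivan \cite{WO} gave inner and outer bounds on the rates at which this is possible; see also \cite{PPM}. Lai and O'Sullivan \cite{LO} studied compression by matrices over a finite field. They analyzed truncation and the parity check matrices of good codes, and found truncation to be the better design for uniform binary patterns in i.i.d.\ noise. Their results are achievability results. They leave open how well the best linear system performs, and whether a carefully designed matrix can do better than discarding symbols.

For uniform binary patterns in i.i.d.\ noise, a rank argument answers this question. Girish, Cung, and Telatar \cite{GCT} proved that truncation is the best linear code for the corresponding test against independence; see also \cite{CGT} and \cite[Proposition 11]{MB}. For nonuniform patterns the rank argument is not tight, because a matrix of rank $k$ can store more than $k$ symbols. The same difficulty arises in Massey's question on linear lossy compression under Hamming distortion. Ancheta settled that question for uniform bits in 1978, and Wu \cite{Wu} recently settled it for biased bits. Wu's theorem concerns the marginals of the posterior distribution. Recognition depends on the information that the whole syndrome carries about a second sequence.

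In this paper, we treat arbitrary i.i.d.\ patterns observed through arbitrary memoryless channels. With $(X,Y)$ denoting one pattern symbol and its measurement, we show that the largest pattern rate of binary linear systems with memory rate $R_m$ and sensory rate $R_s$ is
\begin{equation}\label{eq:ctr}
\Ct=I(X;Y)\min\Big\{1,\frac{R_m}{H(X)},\frac{R_s}{H(Y)}\Big\}.
\end{equation}
The binary field is the only field for which this formula always holds. Over a prime field $GF(r)$ it holds within a factor $O(r^2\log r)$, and disjoint parity checks can beat it by a factor $\Omega(r^2/\log r)$. Over any other field they can beat it by an unbounded factor. We do not determine the capacity of nonlinear systems, and we do not treat noise with memory.

The main step is the inequality $I(A\bX;\bY)/H(A\bX)\le I(X;Y)/H(X)$, valid for every binary matrix $A$ with $H(A\bX)>0$. Its proof draws on three earlier ideas. We reveal the measurement gradually, as in the localization schemes of Chen and Eldan \cite{CE}. We expand entropy in even moments of a posterior bias, as in the analysis of LDPC codes \cite{Mon}. We then exploit superadditivity in a continuous analogue of an argument of Chao and Yu \cite{CY} for hypergraph Tur\'an problems.

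\section{Problem Definitions}
We use the setting of \cite{LO,WO}. All logarithms are natural and all rates are in nats. We write $h$ for the binary entropy function and $D$ for relative entropy.

An \textit{environment} is a distribution of a pair $(X,Y)$ on $GF(r)^2$ with $I(X;Y)>0$. It has additive noise if $Y=X+Z$ with $Z$ independent of $X$. There are $M_c=\lceil e^{nR_c}\rceil$ independent patterns $x_1,\dots,x_{M_c}$, each consisting of $n$ i.i.d.\ copies of $X$. An index $j$ is drawn uniformly, and $x_j$ is passed through the memoryless channel $P_{Y|X}$ to produce $y$. We write $(\bX,\bY)$ for $n$ i.i.d.\ copies of $(X,Y)$, unless other distributions are specified.

A \textit{linear recognition system} consists of two matrices $A$ and $B$ over $GF(r)$ and an arbitrary recognition algorithm. The matrices have $n$ columns, and at most $nR_m/\log r$ and $nR_s/\log r$ rows respectively, where $R_m,R_s>0$. They do not depend on the realized patterns. The algorithm estimates $j$ from the memory data $\mathcal S=(Ax_1,\dots,Ax_{M_c})$ and the sensory data $\sigma=By$. Every ensemble of systems contains a member at least as good as its average, so we consider only deterministic matrices.

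The \textit{linear recognition capacity} $\Cl$ is the supremum of the rates $R_c$ for which the error probability $P_e$ can be made to vanish as $n\to\infty$. Every system satisfies
\begin{equation}\label{eq:fano}
(1-P_e)\log M_c-\log2\stackrel{(a)}{\le} I(j;\sigma|\mathcal S)\le I(j,\mathcal S;\sigma)\stackrel{(b)}{=}I(A\bX;B\bY),
\end{equation}
where (a) is Fano's inequality, and (b) holds because $\sigma$ depends on $(j,\mathcal S)$ only through $Ax_j$.

\section{Truncation Encoding for Nonuniform Patterns}
In this section, we add two stages to the truncation encoding of \cite{LO}. The argument is standard. Fix matrices $A_0,B_0$ with $k$ columns, and let $U=A_0X^k$ and $V=B_0Y^k$. Each encoder keeps its first $N=\lfloor\tau n\rfloor$ blocks of length $k$ and applies its fixed matrix to each block. It then compresses the result, $U^N$ or $V^N$, with a linear hash.

\begin{theorem}\label{th:ach}
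If $I(U;V)>0$, then
\[
\Cl\ge I(U;V)\min\Big\{\frac1k,\frac{R_m}{H(U)},\frac{R_s}{H(V)}\Big\}.
\]
In particular, $\Cl\ge\Ct$.
\end{theorem}

\begin{IEEEproof}
Let $\tau>0$ be smaller than the minimum. A uniformly random matrix with $\ell$ rows confuses two given sequences with probability $r^{-\ell}$. A union bound over typical sequences therefore gives hashes, within the rate constraints, from which $U^N$ and $V^N$ are decoded with vanishing error probability.

Let $\hat u_i$ and $\hat v$ be the typical sequences decoded from the $i$th stored pattern and from $\sigma$. The algorithm looks for a unique $i$ with
\[
P_{V^N|U^N}(\hat v|\hat u_i)\ge e^{N(I(U;V)-\epsilon)}P_{V^N}(\hat v).
\]
The true index passes with probability tending to one. For $i\ne j$, the sequence $V^N$ computed from $y$ is independent of $\hat u_i$. By Markov's inequality the pair $(\hat u_i,V^N)$ passes with probability at most $e^{-N(I(U;V)-\epsilon)}$, whether or not $\hat u_i$ was decoded correctly. Thus $P_e\to0$ if $R_c<\tau(I(U;V)-\epsilon)$. The last claim is the case $k=1$, $A_0=B_0=1$.
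\end{IEEEproof}

\section{Linear Encoding for Binary Patterns}
We now show that no pair of binary matrices improves on the case $k=1$.

\begin{theorem}\label{th:bin}
For every environment over $GF(2)$ and all $R_m,R_s>0$, we have $\Cl=\Ct$.
\end{theorem}

This is a consequence of the next theorem, in which the pairs need not be identically distributed.

\begin{theorem}\label{th:dpi}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs, with $X_i\in GF(2)$ and $Y_i$ in any finite set. Let $\kappa\ge0$, and suppose that $I(X_i;Y_i)\le\kappa H(X_i)$ for all $i$. Then every binary matrix $A$ with $n$ columns satisfies
\[
I(A\bX;\bY)\le\kappa H(A\bX).
\]
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:bin}]
Theorem \ref{th:dpi} gives
\[
I(A\bX;B\bY)\le I(A\bX;\bY)\le nR_m\,I(X;Y)/H(X).
\]
Exchanging $X$ and $Y$ gives the bound $nR_s\,I(X;Y)/H(Y)$, and data processing gives the bound $nI(X;Y)$. Now apply \eqref{eq:fano} and Theorem \ref{th:ach}.
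\end{IEEEproof}

The proof of Theorem \ref{th:dpi} uses three lemmas. The first holds over every finite field. For an input distribution $P$ and a channel $W$, the contraction coefficient \cite{AG} is
\[
\eta(P,W)=\sup_{P'\ll P,\;P'\ne P}\frac{D(P'W\|PW)}{D(P'\|P)},
\]
taken to be zero if $P$ is a point mass. Let $a_1,\dots,a_n$ be the columns of $A$. For independent $X_i\sim P_i$, put
\[
S=A\bX,\qquad N_i=\sum_{l\ne i}a_lX_l .
\]
Let $W_i$ be the channel $x\mapsto a_ix+N_i$, and let $\eta_i=\eta(P_i,W_i)$.

\begin{lemma}\label{lem:loc}
Fix $A$ and $\gamma\ge1$. Suppose that, for all choices of $P_1,\dots,P_n$,
\begin{equation}\label{eq:local}
\sum_i H(P_i)\,\eta_i\le\gamma H(S).
\end{equation}
Then $I(S;\bY)\le\gamma\kappa H(S)$ for all $\kappa\ge0$ and all independent finite-valued pairs $(X_i,Y_i)$ with $I(X_i;Y_i)\le\kappa H(X_i)$.
\end{lemma}

\begin{IEEEproof}
We first split one observation into small pieces. Suppose that a pair satisfies $H(X|Y)\ge\theta^{\ell}H(X)$, where $0<\theta<1$ and $\ell\ge1$. We claim that there is a finite-valued $T$, with $X-Y-T$ a Markov chain, such that
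\begin{equation}\label{eq:split}
H(X|T)\ge\theta H(X),\qquad H(X|Y,T=t)\ge\theta^{\ell-1}H(X|T=t)\quad\text{for all }t.
\end{equation}
Keep $P_{X|Y}$ fixed, let $Y$ have a variable distribution $\nu$, and set
\[
\Lambda(\nu)=\theta^{\ell-1}H_\nu(X)-H_\nu(X|Y).
\]
If $\Lambda(P_Y)\le0$, a constant $T$ works. Otherwise, note that $\Lambda$ is continuous and is nonpositive at each point mass $e_y$. For each $y$ in the support of $P_Y$ it therefore vanishes at some $\nu_y=(1-s_y)P_Y+s_ye_y$ with $0<s_y\le1$. The mixture of the $\nu_y$ with weights proportional to $P_Y(y)/s_y$ equals $P_Y$. Let $T$ be the label of this mixture. The second condition in \eqref{eq:split} holds with equality. Averaging it gives $\theta^{\ell-1}H(X|T)=H(X|Y)$, which implies the first.

We may assume $0<\kappa<1$. Let $m$ be a large integer and let $\theta=(1-\kappa)^{1/m}$. Give each coordinate a counter $\ell_i$, initially equal to $m$. At each step, choose and reveal a uniformly random coordinate $i$. If $\ell_i>0$, apply \eqref{eq:split} to the current conditional distribution of $(X_i,Y_i)$, reveal $T$, and decrease $\ell_i$ by one. Given any transcript, the pairs remain independent and satisfy $H(X_i|Y_i)\ge\theta^{\ell_i}H(X_i)$.

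Under the current conditional distribution, a step at coordinate $i$ reveals
\[
I(S;T)\le\eta_iI(X_i;T)\le(1-\theta)H(P_i)\,\eta_i .
\]
By \eqref{eq:local}, a step thus removes on average at most a fraction $\gamma(1-\theta)/n$ of the conditional entropy of $S$. The transcript $\mathcal T$ after $n\lceil m+m^{2/3}\rceil$ steps satisfies
\[
H(S|\mathcal T)\ge\Big(1-\frac{\gamma(1-\theta)}n\Big)^{n\lceil m+m^{2/3}\rceil}H(S).
\]
Let $m\to\infty$ with $n$ fixed. The right side tends to $(1-\kappa)^\gamma H(S)$. By Chebyshev's inequality, all counters reach zero with probability tending to one. When they do, $\bX$ and $\bY$ are independent given the transcript. Hence $I(S;\bY|\mathcal T)\to0$. Since $H(S|\bY)\ge H(S|\mathcal T)-I(S;\bY|\mathcal T)$, we obtain
\[
H(S|\bY)\ge(1-\kappa)^\gamma H(S)\ge(1-\gamma\kappa)H(S),
\]
as required.
\end{IEEEproof}

It remains to prove \eqref{eq:local} over $GF(2)$ with $\gamma=1$. Assume for now that $a_i\ne0$ and $P_i(1)=(1-e^{-t_i})/2$ with $0<t_i<\infty$. Define
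\begin{equation}\label{eq:g}
g(t)=h\Big(\frac{1-e^{-t}}2\Big),\qquad\text{so that}\qquad g'(t)=\sum_{k\ge1}\frac{e^{-2kt}}{2k-1}.
\end{equation}
For each $i$, choose a basis whose last vector is $a_i$. In this basis write a random vector as $N=(\bar N,\xi)$, where $\xi$ is the last coordinate, and put
\[
\Delta_i(N)=\E[(-1)^\xi\,|\,\bar N],\qquad \mu_{i,k}(N)=\E[\Delta_i(N)^{2k}].
\]
Define the random variable $c_i\in[0,\infty]$ by $e^{-c_i}=|\Delta_i(N_i)|$. The output of $W_i$ contains $\bar N_i$, which is independent of the input. Given $\bar N_i$, and up to a flip of the output, $W_i$ is a binary symmetric channel with crossover probability $(1-e^{-c_i})/2$.

\begin{lemma}\label{lem:ent}
With the fraction read as zero when $c_i=\infty$,
\[
H(S)\ge\sum_i\E\,\frac{t_i\,g(t_i+c_i)}{t_i+c_i}.
\]
\end{lemma}

\begin{IEEEproof}
Let $S_u$ be the syndrome obtained by replacing every $t_i$ with $ut_i$. Then $S_0=0$, $S_1=S$, and $S_{u+v}$ is distributed as the sum of independent copies of $S_u$ and $S_v$. For independent $N$ and $N'$,
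\[
\Delta_i(N+N')=\E[\Delta_i(N)\Delta_i(N')\,|\,\bar N+\bar N'].
\]
By Jensen's inequality, the function $\mu(u)=\mu_{i,k}(S_u)\in[0,1]$ therefore satisfies $\mu(u+v)\le\mu(u)\mu(v)$. We claim that this implies
\begin{equation}\label{eq:sub}
\int_0^1\mu(u)\,du\ge\int_0^1\mu(1)^u\,du .
\end{equation}
We may assume $\mu(1)>0$. Then $G=-\log\mu$ is finite, nondecreasing, and superadditive on $[0,1]$. Let $w=G(1)$ and $\Phi(x)=\int_0^xG(u)\,du$. Superadditivity gives
\[
2\Phi(x)=\int_0^x[G(u)+G(x-u)]\,du\le xG(x).
\]
It follows that $\Phi(x)/x^2$ is nondecreasing and that $\Phi(1)\le w/2$. Thus $\Psi(x)=wx^2/2-\Phi(x)$ is nonnegative on $[0,1]$. Convexity of the exponential and integration by parts give
\[
\int_0^1\big(e^{-G(u)}-e^{-wu}\big)du\ge\int_0^1e^{-wu}\big(wu-G(u)\big)du
=e^{-w}\Psi(1)+w\int_0^1e^{-wu}\Psi(u)\,du\ge0,
\]
which proves \eqref{eq:sub}. Now
\begin{align*}
H(S)&\stackrel{(a)}{=}\sum_it_i\sum_{k\ge1}\frac1{2k-1}\int_0^1\mu_{i,k}(S_u)\,du\\
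&\stackrel{(b)}{\ge}\sum_it_i\sum_{k\ge1}\frac1{2k-1}\int_0^1\big(\E\, e^{-2k(t_i+c_i)}\big)^u\,du\\
&\stackrel{(c)}{\ge}\sum_it_i\,\E\int_0^1g'\big(u(t_i+c_i)\big)\,du
=\sum_i\E\,\frac{t_i\,g(t_i+c_i)}{t_i+c_i},
\end{align*}
where
\begin{itemize}
\item[(a)] follows by integrating the derivative of $H(S_u)$, which is smooth for $u>0$ and continuous at zero. Indeed, $|\Delta_i(S)|=e^{-(t_i+c_i)}$ and $H(S)=H(\bar N_i)+\E\, g(t_i+c_i)$, and the distribution of $N_i$ does not involve $t_i$. Hence $\partial H(S)/\partial t_i=\sum_k\mu_{i,k}(S)/(2k-1)$ at every positive parameter vector;
\item[(b)] follows from \eqref{eq:sub};
\item[(c)] follows from the concavity of $x\mapsto x^u$ and from \eqref{eq:g}.
\end{itemize}
All terms are nonnegative, so sums and integrals may be exchanged.
\end{IEEEproof}

\begin{lemma}\label{lem:bsc}
Let $p=(1-e^{-t})/2$ with $0<t<\infty$, and let $b\in[0,1]$. Let $p_c$ and $b_c$ be the resulting Bernoulli parameters after a binary symmetric channel with crossover probability $(1-e^{-c})/2$. Then
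\[
h(p)\,D(b_c\|p_c)\le\frac{t\,g(t+c)}{t+c}\,D(b\|p).
\]
\end{lemma}

\begin{IEEEproof}
Both sides vanish for $c=\infty$. Let $p$ and $b$ evolve with $t$ according to $\dot p=\frac12-p$ and $\dot b=\frac12-b$, and write $D=D(b\|p)$. It suffices to show that $tD/g(t)$ is nonincreasing, that is,
\begin{equation}\label{eq:flow}
-h(p)\,\dot D\ge\Big(\frac{g(t)}t-g'(t)\Big)D\qquad\text{for }0<b<1.
\end{equation}
Put $\bar p=1-p$, $\bar b=1-b$, and $\varphi(x)=x-1-\log x$. Differentiation gives
\begin{equation}\label{eq:prod}
-\dot D=D+\tfrac12\varphi(b/p)+\tfrac12\varphi(\bar b/\bar p).
\end{equation}
For any $p\in(0,1)$, let $b_0=p\log(1/p)/\bar p$, which lies in $(p,1)$, and consider
\[
f(b)=\varphi(b/p)-(1/b_0-1)D(b\|p).
\]
We have $f(p)=f'(p)=f(1)=0$ and $f''(b)=(1-b/b_0)/(b^2\bar b)$. Thus $f\ge0$ on $(0,b_0]$ by convexity, and then on $[b_0,1]$ by concavity. Apply this bound to both $\varphi$ terms of \eqref{eq:prod}, and then use the Cauchy--Schwarz inequality:
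\begin{equation}\label{eq:decay}
-\dot D\ge\frac D2\Big(\frac{\bar p}{p\log(1/p)}+\frac{p}{\bar p\log(1/\bar p)}\Big)\ge\frac{\frac12+\sqrt{p\bar p}}{h(p)}\,D .
\end{equation}
Next let $\lambda=\log(\bar p/p)>0$. Then $g(t)=p\lambda+\log(1/\bar p)$ and $g'(t)=(\frac12-p)\lambda$. Also $t=-\log(1-2p)\ge2\log(1/\bar p)\ge2p$. Therefore
\[
\frac{g(t)}t-g'(t)\le\frac{\lambda+1}2-\Big(\frac12-p\Big)\lambda=\frac12+p\lambda\le\frac12+\sqrt{p\bar p},
\]
where the last step uses $\log x\le\sqrt x$. Together with \eqref{eq:decay}, this proves \eqref{eq:flow}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:dpi}]
We verify \eqref{eq:local} with $\gamma=1$. Zero columns and deterministic bits may be deleted. Complementing a bit only translates $S$, so we may assume $0<P_i(1)\le\frac12$. Fix any distributions $P_i'\ne P_i$. If all $P_i(1)<\frac12$, then conditioning on $\bar N_i$ and applying Lemmas \ref{lem:bsc} and \ref{lem:ent} gives
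\[
\sum_iH(P_i)\frac{D(P_i'W_i\|P_iW_i)}{D(P_i'\|P_i)}\le\sum_i\E\,\frac{t_i\,g(t_i+c_i)}{t_i+c_i}\le H(S).
\]
The outer inequality extends to $P_i(1)=\frac12$ by continuity, since the distribution of $S$ is positive on the column space of $A$. Taking suprema over the $P_i'$ proves \eqref{eq:local}. Lemma \ref{lem:loc} completes the proof.
\end{IEEEproof}

We can now compare linear systems with unrestricted ones. The inner bound of \cite[Theorems 6.2 and 7.2]{WO} says the following. For any Markov chain $U-X-Y-V$ and $0<\tau\le1$, unrestricted encoders achieve
\begin{equation}\label{eq:wo}
\text{every }R_c<\tau I(U;V)\quad\text{if}\quad R_m>\tau I(U;X),\quad R_s>\tau I(V;Y).
\end{equation}

\begin{corollary}
Suppose that a binary environment has full support, and that $R_m<H(X)$ or $R_s<H(Y)$. Then unrestricted encoders achieve a pattern rate strictly greater than $\Cl$.
\end{corollary}

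\begin{IEEEproof}
As in the uniform case \cite{GCT}, obtain $U$ and $V$ by flipping $X$ and $Y$ independently with a small probability $\epsilon$. Then $I(U;V)=I(X;Y)-O(\epsilon)$, whereas $I(U;X)=H(X)-h(\epsilon)+O(\epsilon)$, and likewise for $I(V;Y)$. So $\tau$ in \eqref{eq:wo} can exceed the minimum in \eqref{eq:ctr} by an amount of order $h(\epsilon)$. The claim follows because $h(\epsilon)/\epsilon\to\infty$.
\end{IEEEproof}

\section{Linear Encoding for Nonbinary Patterns}
Over a larger field, a sum of symbols can lose most of the entropy of the noise and still show the presence of an unusual symbol. To measure this effect, let $\Gamma_r$ be the supremum of $\Cl/\Ct$ over all environments on $GF(r)$ and all positive rates. Theorem \ref{th:bin} says that $\Gamma_2=1$.

\begin{theorem}\label{th:field}
There is an absolute constant $c_0$ such that, for every odd prime $r$,
\[
\max\Big\{r-1,\frac{(r-1)^2}{128\log r}\Big\}\le\Gamma_r\le c_0\,r^2\log r .
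\]
If the prime power $r$ is not prime, then $\Gamma_r=\infty$. The lower bounds hold even if the supremum is restricted to additive noise and $R_m=R_s$.
\end{theorem}

The upper bound follows from the next theorem exactly as Theorem \ref{th:bin} followed from Theorem \ref{th:dpi}.

\begin{theorem}\label{th:prime}
Let $r$ be prime and $\kappa\ge0$. Let $(X_i,Y_i)$ be independent finite-valued pairs with $X_i\in GF(r)$ and $I(X_i;Y_i)\le\kappa H(X_i)$. Then every matrix $A$ over $GF(r)$ satisfies
\[
I(A\bX;\bY)\le c_0\,r^2(\log r)\,\kappa H(A\bX).
\]
\end{theorem}

For a channel with rows $W_x$, let $d(W)=\max_{x,x'}\|\sqrt{W_x}-\sqrt{W_{x'}}\|_2^2$, which is at most $2$. We use the known inequalities
\begin{gather}
\eta(P,W)\le d(W),\label{eq:op}\\
\|\sqrt P-\sqrt Q\|_2^2\le D(P\|Q)\le\Big(2+\log\max_z\frac{P(z)}{Q(z)}\Big)\|\sqrt P-\sqrt Q\|_2^2 .\label{eq:bm}
\end{gather}
The first is due to Ordentlich and Polyanskiy \cite{OP}; for the second, see Birg\'e and Massart \cite{BM}. We write $\nu+x$ for the translate of a distribution $\nu$. We write $I(P,\nu)$ for the mutual information across the additive channel with input distribution $P$ and noise distribution $\nu$. If $P(0)=1-p$, then
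\begin{equation}\label{eq:hp}
H(P)\le h(p)+p\log r\le p\log(er/p).
\end{equation}
Nearly deterministic symbols need a separate estimate.

\begin{lemma}\label{lem:sparse}
Let $r$ be prime and $m=2(r-1)$. Let $P,\nu_1,\dots,\nu_m$ be distributions on $GF(r)$ with $P(0)=1-p$ and $0<p\le(2r)^{-4}$. If $W$ is the additive channel with noise $\nu=\nu_1*\dots*\nu_m$, then
\[
H(P)\,\eta(P,W)\le(112+32\log2r)\sum_{l=1}^mI(P,\nu_l).
\]
\end{lemma}

\begin{IEEEproof}
Put $L=\log(1/p)$ and $K=p^{-1}\sum_lI(P,\nu_l)$. By \eqref{eq:hp}, $H(P)\le2pL$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\eta(P,W)\le(56+16\log2r)K/L .
\end{equation}
Since $\eta\le1$, we may assume $K\le L/4$.

We first show that $\nu$ is spread over the whole field. Let $D_l(x)=D(\nu_l+x\|P*\nu_l)$, so that $I(P,\nu_l)=\sum_xP(x)D_l(x)$. Choose $b\ne0$ to minimize $\sum_lD_l(b)$. Since $1-p\ge p$,
\[
\sum_l\big(D_l(0)+D_l(b)\big)\le K .
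\]
Let $K_1$ and $K_2$ be the parts of this sum over the first and the last $r-1$ indices. Let $\alpha_1$ and $\alpha_2$ be the convolutions of the corresponding $\nu_l$, and let $\tilde\alpha_s=P^{*(r-1)}*\alpha_s$. Shift $j$ of the factors of $\alpha_s$ by $b$. Data processing gives
\begin{equation}\label{eq:shift}
D(\alpha_s+jb\,\|\,\tilde\alpha_s)\le K_s,\qquad j=0,\dots,r-1 .
\end{equation}
The multiples $jb$ exhaust the field because $r$ is prime. By \eqref{eq:bm}, the triangle inequality, and data processing for Hellinger distance,
\begin{equation}\label{eq:diam}
d(W)\le\min\{2,4K\}.
\end{equation}
Averaging \eqref{eq:shift} over $j$ and using convexity gives $D(\mathsf u\|\tilde\alpha_s)\le K_s$, where $\mathsf u$ is uniform. The inequality of arithmetic and geometric means then gives $(\tilde\alpha_1*\tilde\alpha_2)(z)\ge e^{-K}/r$ for every $z$. On the other hand,
\[
(\tilde\alpha_1*\tilde\alpha_2)(z)=(P^{*m}*\nu)(z)\le\nu(z)+2rp .
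\]
Let $\beta=e^{-K}/(2r)$. Our assumptions give $\beta\ge p^{1/4}/(2r)\ge\sqrt p\ge2rp$. Hence $\nu(z)\ge\beta$ for all $z$.

Now let $P'\ll P$ be at total variation distance $\delta>0$ from $P$. We have the two bounds
\begin{align}
D(P'W\|PW)&\stackrel{(a)}{\le}\delta\,(2+K+\log2r)\,d(W),\label{eq:up1}\\
D(P'W\|PW)&\stackrel{(b)}{\le}\|P'W-PW\|_2^2/\beta\stackrel{(c)}{\le}4\delta^2d(W)/\sqrt p,\label{eq:up2}
\end{align}
where
\begin{itemize}
\item[(a)] follows from joint convexity under a maximal coupling of $P'$ and $P$, and from \eqref{eq:bm} with likelihood ratios at most $1/\beta$;
\item[(b)] follows by bounding relative entropy by the $\chi^2$ divergence;
\item[(c)] follows from the same coupling and $\|W_x-W_{x'}\|_2\le2\|\sqrt{W_x}-\sqrt{W_{x'}}\|_2$.
\end{itemize}
Either the set $\{P'>P\}$ or its complement excludes $0$. That set has probability $q\le p$ under $P$ and probability $q'=q\pm\delta$ under $P'$. Consequently
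\[
D(P'\|P)\ge q'\log\frac{q'}q-q'+q=\int_0^\delta\Big|\log\Big(1\pm\frac xq\Big)\Big|dx
\ge\int_0^\delta\log\Big(1+\frac xp\Big)dx\ge\frac\delta2\log\Big(1+\frac\delta p\Big).
\]
If $\delta\ge\sqrt p$, this is at least $\delta L/4$, and we use \eqref{eq:up1}. If $\delta<\sqrt p$, it is at least $\delta^2L/(4\sqrt p)$ by concavity of the logarithm, and we use \eqref{eq:up2}. The two cases give
\[
\eta(P,W)\le4(3+K+\log2r)\,d(W)/L .
\]
Combining this with \eqref{eq:diam} proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:prime}]
By Lemma \ref{lem:loc}, it suffices to prove \eqref{eq:local} with $\gamma=O(r^2\log r)$. Delete zero columns and deterministic symbols. Translate each $X_i$ so that $0$ is a most likely value, and let $p_i=1-P_i(0)$. We divide the coordinates into two classes.

First suppose $p_i>(2r)^{-4}$. Let $f_x$ be the square root of the distribution of $a_ix+N_i$. Translation by $a_i$ is a unitary operator of order $r$. Let $w_\zeta$ be the squared norm of the component of $f_0$ with eigenvalue $\zeta$, where $\zeta^r=1$. For $\zeta\ne1$ and an independent copy $X_i'$ of $X_i$, primality gives
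\[
1-|\E\,\zeta^{X_i}|^2\ge\Pr(X_i\ne X_i')\Big(1-\cos\frac{2\pi}r\Big)\ge\frac{8p_i}{r^2}.
\]
By \eqref{eq:bm}, and because the mean minimizes the expected squared distance,
\[
I(X_i;S)\ge\E\|f_{X_i}-\E f_{X_i}\|_2^2=\sum_\zeta w_\zeta\big(1-|\E\,\zeta^{X_i}|^2\big)
\ge\frac{8p_i}{r^2}\sum_{\zeta\ne1}w_\zeta\ge\frac{2p_i}{r^2}\,d(W_i).
\]
With \eqref{eq:op} and \eqref{eq:hp}, this gives $H(P_i)\eta_i\le\frac12r^2(1+5\log2r)I(X_i;S)$. Independence implies $\sum_iI(X_i;S)\le H(S)$. So this class contributes at most $\frac12r^2(1+5\log2r)H(S)$ to \eqref{eq:local}.

Next suppose $p_i\le(2r)^{-4}$. Assign all coordinates, independently and uniformly, to $m=2(r-1)$ groups $G_1,\dots,G_m$. For a fixed assignment, let
\[
N_{i,l}=\sum_{j\in G_l\setminus\{i\}}a_jX_j,\qquad I_{i,l}=I(X_i;a_iX_i+N_{i,l}).
\]
Write $N_{i,l}=(\bar N_{i,l},\xi_l)$ in a basis whose last vector is $a_i$. Let $\nu_l$ be the conditional distribution of $\xi_l$ given $\bar N_{i,l}$. The average of $I(P_i,\nu_l)$ is $I_{i,l}$. Revealing all the $\bar N_{i,l}$ at the output of $W_i$ can only increase output divergences, and it leaves the scalar additive channel with noise $\nu_1*\dots*\nu_m$. Averaging Lemma \ref{lem:sparse} over the revealed values gives
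\[
H(P_i)\eta_i\le(112+32\log2r)\sum_lI_{i,l}.
\]
Taking expectations over the assignment, we have
\[
\sum_i\sum_l\E\, I_{i,l}\stackrel{(a)}{=}m^2\,\E\sum_{i\in G_1}I_{i,1}
\stackrel{(b)}{\le}m^2\,\E\, H\Big(\sum_{j\in G_1}a_jX_j\Big)\stackrel{(c)}{\le}m^2H(S),
\]
where
\begin{itemize}
\item[(a)] follows from the symmetry of the groups, and because $I_{i,1}$ is independent of the event $i\in G_1$;
\item[(b)] follows from the independence of the symbols;
\item[(c)] holds because adding an independent vector cannot decrease entropy.
\end{itemize}
So the second class contributes at most $4r^2(112+32\log2r)H(S)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem \ref{th:field}]
Let $J$ be a random nonzero field element, and let $b\ne0$ lie outside its support. Fix $\lambda,\epsilon>0$ and let $k$ be large. Let $Z$ equal $J$ with probability $\lambda/k$ and zero otherwise. Independently, let $X$ equal $b$ with probability $\epsilon\lambda/k$ and zero otherwise. Put $Y=X+Z$. As $k\to\infty$, we have $kH(Z)\sim\lambda\log k$ and $kH(Y)\sim(1+\epsilon)\lambda\log k$. Thus, for $R_m=R_s=R$,
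\begin{equation}\label{eq:ex}
\frac{\Ct}R\le\frac{I(X;Y)}{H(Y)}\longrightarrow\frac\epsilon{1+\epsilon}.
\end{equation}

Apply Theorem \ref{th:ach} with $A_0=B_0=(1,\dots,1)$ of length $k$. Since $H(V)\ge H(U)$, it gives $\Cl/R\ge I(U;V)/H(V)$ for $R\le H(V)/k$. The sum of the $k$ noise symbols converges in distribution to $N$, a sum of a Poisson$(\lambda)$ number of independent copies of $J$. The variable $U$ converges to $b\Pi$, where $\Pi$ is Poisson$(\epsilon\lambda)$ and independent of $N$. Therefore
\begin{equation}\label{eq:gain}
\Gamma_r\ge\frac{1+\epsilon}\epsilon\cdot\frac{H(N+b\Pi)-H(N)}{H(N+b\Pi)}.
\end{equation}

If $r$ is not prime, take $J=1$ and $b$ outside the prime subfield. Then $N+b\Pi$ determines both summands, so the entropy difference in \eqref{eq:gain} equals $H(b\Pi)$. Since $H(b\Pi)/\epsilon\to\infty$ as $\epsilon\to0$, we get $\Gamma_r=\infty$.

If $r$ is an odd prime, the distribution $\nu$ of $N$ has full support. The derivative of $H(N+b\Pi)$ at $\epsilon=0$ is $\lambda D(\nu+b\|\nu)$. Hence
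\[
\Gamma_r\ge\lambda D(\nu+b\|\nu)/H(\nu).
\]
First take $J=1$ and $b=-1$, and let $\lambda\to0$. Then $H(\nu)\sim\lambda\log(1/\lambda)$ and $\nu(-1)\sim\lambda^{r-1}/(r-1)!$. Since $D(\nu+b\|\nu)\ge\nu(0)\log(1/\nu(-1))-H(\nu)$, we get $\Gamma_r\ge r-1$. This also implies the other lower bound when $r=3$.

For $r\ge5$, take $J$ uniform on $\{\pm1\}$, $b=(r-1)/2$, and $\lambda=b^2/16$. Let $F$ consist of the residues of the integers of absolute value less than $b/2$. Chebyshev's inequality gives $\nu(F)\ge\frac34$. The sets $F$ and $F-b$ are disjoint, so $(\nu+b)(F)\le\frac14$. Pinsker's inequality gives $D(\nu+b\|\nu)\ge\frac12$. Since $H(\nu)\le\log r$, we conclude that $\Gamma_r\ge(r-1)^2/(128\log r)$.
\end{IEEEproof}

The same environments show that the restriction to linear encoders can be very costly.

\begin{corollary}
Fix an odd prime $r$. Over environments with additive i.i.d.\ noise and rates $R_m=R_s$, the ratio of the unrestricted recognition capacity to $\Cl$ is unbounded.
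\end{corollary}

\begin{IEEEproof}
Use the environment above with $J=1$, $b=-1$, and $\lambda=1$. In \eqref{eq:wo}, let $U=X$ and let $V$ indicate the event $Y=-1$. As $k\to\infty$, the quantities $H(U)$, $H(V)$, and $I(U;V)$ are all asymptotic to $(\epsilon/k)\log k$. For $R=\min\{H(U),H(V)\}$, unrestricted encoders therefore achieve the pattern rate $(1-o(1))R$. By \eqref{eq:ex} and Theorem \ref{th:field}, $\Cl\le(\epsilon+o(1))\Gamma_rR$ with $\Gamma_r<\infty$. Now let $\epsilon\to0$.
\end{IEEEproof}

\end{document}
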